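# Minimax Wavelet Estimation of a Mixture Component for Any Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract—** We estimate one component of a mixture from $n$ independent observations with known, varying weights. All $m$ components lie in a Besov class $B^s_{r,q}(A,L)$ with $s>1/r$, support size $1\le A<\infty$ and $L$ above a fixed constant. For $1\le p<\infty$, $p\ne r(2s+1)$, and $q$ above an explicit threshold, we determine the minimax $L_p$ risk up to constants independent of $n$, $m$ and the weights. Every $q$ is covered when $s>1/2$ and $p<r(2s+1)$. The weight matrix may be singular, and $m$ may exceed $n$.

## I. INTRODUCTION

The subpopulation of a sampled individual is often hidden, while its probabilities are known and change between individuals. This leads to independent observations $X_1,\dots,X_n$ with densities
$$h_i(x)=\sum_{k=1}^m\omega_k(i)f_k(x),$$
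where

* $W=(\omega_k(i))$ is a known $n\times m$ matrix with nonnegative entries and row sums one;
* $f_1,\dots,f_m\in B^s_{r,q}(A,L)$ are unknown.

The target is one component $f_l$, and the minimax risk is
$$\mathcal R=\inf_T\sup_{f_1,\dots,f_m}\big(E\|T-f_l\|_p^p\big)^{1/p}.$$

We first recall earlier work. For $m=1$, the dense and sparse rates are due to Donoho et al. [2]; see Goldenshluger and Lepski [3] for unbounded supports. For $m>1$ and invertible $W^\top W$, Maiboroda [4] used the shortest vector $a_l$ with $n^{-1}W^\top a_l=e_l$, the $l$-th unit vector. These weights cancel the other components exactly. Linear and thresholded wavelet estimators for such mixtures were studied by Pokhyl'ko [5], Prakasa Rao [6] and Chesneau [7], and tests by Autin and Pouet [8]. Fan, Ke and Shi [9] found the optimal total squared error for grouped samples with unknown weights, under regularity conditions and for slowly growing $m$.

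Our starting point is Theorem 3.1 of [1]. It bounds the risk of a linear estimator by a multiple of
$$n^{-s'/(2s'+1)}\big(\langle a_l,a_l\rangle_n^{1/2}+1\big),\qquad s'=s-(1/r-1/p)_+,\tag{1}$$
where $\langle x,y\rangle_n=n^{-1}\sum_i x_iy_i$.

We replace (1) by a quantity $D_q$, computed from $W$, which is equivalent to $\mathcal R$ under the conditions in the abstract. We know of no published characterization of this risk for every $W$ with constants free of $m$. Large $m$ brings new effects: a factor $\sqrt{\log n}$ can appear in the dense zone, and the index $q$ can change the order of the risk. For $q$ at or below the threshold, our bounds leave a logarithmic gap when $m$ is unbounded. For $p=r(2s+1)$ we only improve the upper bound.

Several tools are borrowed. The duality between weights and a modulus of continuity follows Donoho [10], and the telescoping of weights imitates real interpolation [11]. The shrinkage rule is SLOPE [12], analysed in the spirit of [13]. The main new step is to choose weights for all effective sample sizes jointly and to shrink their successive differences separately.

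Section II collects the tools. Section III gives the estimator, the theorem, its proof and two examples.

## II. PRELIMINARIES ON WAVELETS

We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $n,m,W,l$ and the densities, and $a\asymp b$ if also $b\lesssim a$. Fix a Daubechies scaling function $\varphi$ and wavelet $\psi$ of class $C^S$, for an integer $S>s$.

**Definition 2.1.** For $\lambda\in\mathbb Z$, put $\psi_{0\lambda}=\varphi(\cdot-\lambda)$ and $\psi_{j\lambda}=2^{-1/2}\psi(2^{j-1}\cdot-\lambda)$, $j\ge1$. Then $\{2^{j/2}\psi_{j\lambda}\}$ is an orthonormal basis. Set
$$\theta_{j\lambda}(f)=2^j\int f\psi_{j\lambda},\qquad B=\sup_j\Big\|\sum_\lambda|\psi_{j\lambda}|\Big\|_\infty\ge1.$$
For a sequence $x$ at level $j$, put $|x|_t=2^{-j/t}\|x\|_t$.

**Definition 2.2.** Let $\|f\|_{s,r,q}=\|(2^{js}|\theta_j(f)|_r)_{j\ge0}\|_q$, which is equivalent to the usual Besov norm [14]. The class $B^s_{r,q}(A,L)$ consists of the probability densities with $\|f\|_{s,r,q}\le L$ whose support has measure at most $A$.

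Throughout, $\sigma=s-1/r>0$. The class is then uniformly bounded, and we fix a bound $M\ge1$ for it. Constants may depend on $M$.

**Lemma 2.3** ([14], [15], [16]).

1. For $1\le t\le\infty$, $|\theta_j(f)|_t\lesssim\|f\|_t$ and $\|\sum_\lambda x_\lambda\psi_{j\lambda}\|_t\lesssim|x|_t$. Also $|\theta_j(f)|_1\le B\|f\|_1$.
2. For $2\le p<\infty$, $\|f\|_p\lesssim\|f\|_{0,p,2}$.
3. For $1\le t<p<\infty$, $\|f\|_p\lesssim\|f\|_{1/t-1/p,\,t,\,p}$.

**Lemma 2.4** (Talagrand's inequality [17]). Let $z=\sum_i\xi_i$ be a sum of independent centered vectors in $\ell_t$, $2\le t<\infty$, with $\|\xi_i\|_t\le U$. Suppose $\operatorname{Var}\langle w,z\rangle\le V$ for all $w$ in the dual unit ball. Then, with an absolute constant $C$,
$$P\{\|z\|_t>2E\|z\|_t+C(\sqrt{Vx}+Ux)\}\le e^{-x},\qquad x>0.$$

The next lemma is a form of the least majorized element property of polymatroids [18]. We include a proof.

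**Lemma 2.5.** Let $\Gamma$ be concave and nondecreasing, with $\Gamma(0)=0$, and let
$$\mathcal C=\Big\{z:\sum_{\lambda\in E}|z_\lambda|\le\Gamma(\#E)\text{ for all finite }E\Big\}.$$
For finitely supported $y$, let $z$ be its Euclidean projection on $\mathcal C$, and put $\hat\theta=y-z$. If $y-\theta\in\mathcal C$, then $\hat\theta-\theta\in2\mathcal C$ and $\|\hat\theta\|_t\le\|\theta\|_t$ for all $1\le t\le\infty$.

*Proof.* The first claim is immediate. For the second, assume $y\ge0$ by symmetry, so that $0\le z\le y$. Call $E\subset\operatorname{supp}y$ tight if $\sum_Ez_\lambda=\Gamma(\#E)$. By concavity, unions and intersections of tight sets are tight.

If $\hat\theta_\lambda>0$, some tight set contains $\lambda$, since otherwise $z_\lambda$ could be increased. Let $\lambda'\ne\lambda$ belong to the smallest such set. Minimality gives $z_{\lambda'}>0$, and moving a little mass from $z_{\lambda'}$ to $z_\lambda$ keeps $z$ in $\mathcal C$. Optimality therefore forces $\hat\theta_{\lambda'}\ge\hat\theta_\lambda$.

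Hence $E=\{\hat\theta>u\}$ is tight for each $u\ge0$, and
$$\sum_\lambda(\hat\theta_\lambda-u)_+=\sum_E(y_\lambda-u)-\Gamma(\#E)\le\sum_\lambda(|\theta_\lambda|-u)_+ .$$
Take $u=0$ for $t=1$ and $u=\|\theta\|_\infty$ for $t=\infty$. Otherwise integrate against $u^{t-2}du$. ∎

## III. ESTIMATOR AND RESULTS

Let $\bar\nu=\lceil\log_2n\rceil$. The index $\nu\in\{0,\dots,\bar\nu\}$ stands for the effective sample size $2^\nu$. We use the following notation.

| | dense zone, $p<r(2s+1)$ | sparse zone, $p>r(2s+1)$ |
|---|---|---|
| $j_\nu$ | $\nu/(2s+1)$ | $(\nu-\log_2(\nu+1))/(2\sigma+1)$ |
| $\rho_\nu$ | $2^{-sj_\nu}$ | $2^{-(\sigma+1/p)j_\nu}$ |
| $\gamma$ | $2$ | $p$ |
| $\vartheta$ | $1/(2s+1)$ | $(1-2/p)/(2\sigma+1)$ |

Thus $\rho_\nu$ is the classical rate for $2^\nu$ direct observations. Define
$$D_q=\max\Big\{\Big(\sum_{\nu=0}^{\bar\nu}|\rho_\nu v_{\nu l}|^\gamma\Big)^{1/\gamma}:\ v_\nu\in\mathbb R^m,\ \|Wv_\nu\|_2^2\le2^\nu,\ \max_k\|(v_{\nu k})_\nu\|_q\le1\Big\}.\tag{2}$$

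We first construct the weights. For $\varepsilon\in[0,1]^m$ and $\beta\in\mathbb R^n$, put
$$\Omega_\nu(\varepsilon)=\max\{v_l:|v_k|\le\varepsilon_k\ \forall k,\ \|Wv\|_2^2\le2^\nu\},\qquad[\beta]_\nu=\max\{2^{\nu/2}\|\beta\|_2,\,2^\nu\|\beta\|_\infty\}.$$
Let $\bar q=\min(q,\gamma)$, $0<\delta\le1/2$ and $\kappa_\delta=(1-2^{-\delta})/2$. Let $\mathcal E$ be the set of arrays $(\varepsilon_{\nu k})$ with
$$\max_k\|(\varepsilon_{\nu k})_\nu\|_q\le1,\qquad\kappa_\delta2^{-\delta\nu}\le\varepsilon_{\nu k}\le2^{\delta|\nu-\nu'|}\varepsilon_{\nu'k}\quad\text{for all }\nu,\nu',k.$$

**Lemma 3.1.** There are $\tau_\nu>0$ and $\beta_\nu\in\mathbb R^n$, with $\beta_{\bar\nu}=0$, such that, writing $c_\nu=e_l-W^\top\beta_\nu$,
$$[\beta_\nu]_\nu\le\tau_\nu,\quad\|c_\nu\|_1\le\kappa_\delta^{-1}2^{\delta\nu}\tau_\nu,\quad\tau_{\nu+1}\asymp\tau_\nu,\quad\sum_\nu(\rho_\nu\tau_\nu)^\gamma\le D_q^\gamma,\tag{3}$$
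$$\sum_\nu(\rho_\nu\tau_\nu)^\gamma\Big(\frac{\langle\varepsilon_\nu,|c_\nu|\rangle}{\tau_\nu}\Big)^{\bar q}\le D_q^\gamma\quad\text{for all }\varepsilon\in\mathcal E.\tag{4}$$
For $q=\infty$ they can be chosen to depend on $W$ and $l$ only.

*Proof.* Let $Z_\nu(\beta,\varepsilon)=[\beta]_\nu+\langle\varepsilon,|e_l-W^\top\beta|\rangle$. We claim that
$$\Omega_\nu(\varepsilon)=\min_\beta Z_\nu(\beta,\varepsilon).\tag{5}$$
The inequality "$\le$" follows from $v_l=\langle\beta,Wv\rangle+\langle e_l-W^\top\beta,v\rangle$.

Conversely, let $v$ be optimal. Since $0$ satisfies the quadratic constraint strictly, there is a Lagrange multiplier $\mu\ge0$. Then $v$ maximizes $v_l-\frac\mu2\|Wv\|_2^2$ on the box, and $\mu\|Wv\|_2^2=\mu2^\nu$. For $\beta=\mu Wv$, the first order condition gives
$$v_l=\mu2^\nu+\langle\varepsilon,|e_l-W^\top\beta|\rangle.$$
The rows of $W$ are probability vectors, so $\|Wv\|_\infty\le1$ and $[\beta]_\nu\le\mu2^\nu$. This proves (5).

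Let $\varepsilon^*$ maximize $G(\varepsilon)=\sum_\nu(\rho_\nu\Omega_\nu(\varepsilon_\nu))^\gamma$ on the compact set $\mathcal E$. By (2), $G(\varepsilon^*)\le D_q^\gamma$. Put $\tau_\nu=\Omega_\nu(\varepsilon^*_\nu)>0$. If $v$ is feasible for one index, then $v/\sqrt2$ is feasible for its neighbours, so $\tau_{\nu+1}\asymp\tau_\nu$. With $\pi_\nu=\rho_\nu^\gamma\tau_\nu^{\gamma-\bar q}$, Hölder's inequality gives
$$\sum_\nu\pi_\nu\Omega_\nu(\varepsilon_\nu)^{\bar q}\le G(\varepsilon^*)^{1-\bar q/\gamma}G(\varepsilon)^{\bar q/\gamma}\le G(\varepsilon^*),\qquad\varepsilon\in\mathcal E.$$

The function $H=\sum_\nu\pi_\nu Z_\nu(\beta_\nu,\varepsilon_\nu)^{\bar q}$ is convex and coercive in $(\beta_\nu)$. By the reverse Minkowski inequality, it is concave in the variables $\varepsilon_{\nu k}^{\bar q}$. These range over a compact convex set, because $\bar q\le q$. The minimax theorem [19] and (5) give $(\beta_\nu)$ with $H\le G(\varepsilon^*)$ on all of $\mathcal E$, which implies (4). We may take $\beta_{\bar\nu}=0$, since $\|We_l\|_2^2\le n$ gives $Z_{\bar\nu}(0,\varepsilon)=\varepsilon_l=\Omega_{\bar\nu}(\varepsilon)$.

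At $\varepsilon^*$ we have $Z_\nu\ge\tau_\nu$ for each $\nu$, while $H\le\sum_\nu\pi_\nu\tau_\nu^{\bar q}$. Hence $Z_\nu(\beta_\nu,\varepsilon_\nu^*)=\tau_\nu$, which gives the rest of (3).

For $q=\infty$, take $\tau_\nu=\Omega_\nu(\mathbf 1)$ and a minimizer $\beta_\nu$ in (5) at $\varepsilon=\mathbf 1$. Then $\|c_\nu\|_1\le\tau_\nu$, and (3) and (4) hold for every $\delta$. ∎

We now define the estimator. For $\nu<\bar\nu$, put
$$b_\nu=\beta_\nu-\beta_{\nu+1},\qquad g_\nu=\sum_ib_{\nu i}h_i=\sum_k(c_{\nu+1,k}-c_{\nu k})f_k.$$
Then
$$f_l=\sum_kc_{0k}f_k+\sum_{\nu<\bar\nu}g_\nu.\tag{6}$$
Let $x_\nu=2p(\nu+1)$ and $J_\nu=\{j\ge0:2^jx_\nu\le2^\nu\}$. For $j\in J_\nu$, the coefficients of $g_\nu$ have the unbiased estimates
$$y_{\nu j\lambda}=2^j\sum_ib_{\nu i}\psi_{j\lambda}(X_i).$$
With $C_0$ a large constant depending only on $B$, set
$$\Lambda_{\nu j}(t)=C_0[b_\nu]_\nu\sqrt{M2^{j-\nu}}\,\big(\sqrt t\,2^{j/t}+\sqrt{x_\nu}\big),\qquad\Gamma_{\nu j}(K)=\min_tK^{1-1/t}\Lambda_{\nu j}(t),$$
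where $t$ runs over the even integers in $[2,x_\nu]$.

Apply the rule of Lemma 2.5 to $y_{\nu j}$ with $\Gamma_{\nu j}$, obtaining $\hat\theta_{\nu j}$. Replace it by zero if $|\hat\theta_{\nu j}|_1>B\|W^\top b_\nu\|_1$. Finally, put
$$\tilde f=\sum_{\nu<\bar\nu}\sum_{j\in J_\nu}\sum_\lambda\hat\theta_{\nu j\lambda}\psi_{j\lambda},\qquad\hat f_l=\tilde f\,\mathbf 1\{|\tilde f|>u_0\},$$
where $u_0$ is the least $u\ge0$ for which $\{|\tilde f|>u\}$ has measure at most $2A$.

**Theorem 3.2 (Minimax risk).** Let $1\le p<\infty$, $1\le r,q,A\le\infty$, $s>1/r$ and $p\ne r(2s+1)$. If $A=\infty$, assume also $p\ge2$ and $p>(2s+1)/(s+1/r)$. The following hold with constants independent of $n,m,W,l$.

1. If $q>\gamma\vartheta$ and $\delta=\delta(s,r,q,p)$ is small enough, then
$$\sup_{f_1,\dots,f_m\in B^s_{r,q}(A,L)}\big(E\|\hat f_l-f_l\|_p^p\big)^{1/p}\lesssim D_q.$$
2. There is $L_0$, depending only on $s$, $r$ and the wavelet, such that $\mathcal R\gtrsim D_q$ for every $q$ and $L\ge L_0$.

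Hence $\mathcal R\asymp D_q$ when $q>\gamma\vartheta$ and $L\ge L_0$. For $q=\infty$,
$$D_\infty=\Big(\sum_\nu\rho_\nu^\gamma\,\Omega_\nu(\mathbf 1)^\gamma\Big)^{1/\gamma},$$
and the estimator uses only $W,l,p,A,M$ and the wavelet, so it adapts to $s$, $r$ and $L$.

**Remark 3.3.** In the dense zone $\gamma\vartheta=2/(2s+1)$, so all $q$ are covered when $s>1/2$. For any $q$, inclusion of the classes gives $\mathcal R\lesssim D_\infty$. Using a single nonzero $v_\nu$ in (2) shows that $D_\infty\le(\bar\nu+1)^{1/\gamma}D_q$.

**Remark 3.4.** Put $\rho(N)=\rho_{\lceil\log_2\max(N,1)\rceil}$. Summing geometric series gives
$$\sum_\nu\rho_\nu\min\{1,\sqrt{2^\nu/N}\}\lesssim\rho(N).$$
In the setting of [1], let $n_l=n/\langle a_l,a_l\rangle_n$. Since $v_l=\langle a_l,Wv\rangle_n$, we have $\Omega_\nu(\mathbf 1)\le\min\{1,\sqrt{2^\nu/n_l}\}$. So, for every $q$,
$$\mathcal R\lesssim\rho(n_l)\lesssim n_l^{-s'/(2s'+1)}.$$
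This implies (1), and the exponent of $n$ is strictly better when $p>r$. The same improvement holds for $p=r(2s+1)$ and $A<\infty$, by using a slightly larger loss exponent and (7) below.

Now let $(\mu_k,u_k)$ be orthonormal eigenpairs of $W^\top W$. Feasible vectors in (2) satisfy $|\langle v_\nu,u_k\rangle|\le\min\{\sqrt m,\sqrt{2^\nu/\mu_k}\}$, and $u_k$ is feasible once $2^\nu\ge\mu_k$. Thus every $D_q$ is equivalent to $\max_k|u_{kl}|\rho(\mu_k)$, with constants depending on $m$. For bounded $m$, the condition on $q$ can therefore be dropped.

*Proof of the upper bound.* In the sparse zone, or if $A=\infty$, put $\bar p=p$. Otherwise choose
$$\max\Big\{p,\,2,\,\frac{2s+1}{s+1/r}\Big\}<\bar p<r(2s+1).$$
Suppose $A<\infty$. If $u_0>0$, then $\{|\tilde f|\ge u_0,\ f_l=0\}$ has measure at least $A$, so $u_0A^{1/\bar p}\le\|\tilde f-f_l\|_{\bar p}$. Moreover, $|\hat f_l-f_l|\le|\tilde f-f_l|+u_0\mathbf 1\{f_l\ne0\}$. Hölder's inequality gives
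$$\|\hat f_l-f_l\|_p\le2(3A)^{1/p-1/\bar p}\|\tilde f-f_l\|_{\bar p}.\tag{7}$$
If $A=\infty$, then $\hat f_l=\tilde f$. In both cases it suffices to bound $(E\|\tilde f-f_l\|_{\bar p}^p)^{1/p}$.

*Step 1: the stochastic error.* Fix $\nu$ and $j\in J_\nu$, and put $\eta=2^{j-\nu}$, so that $\eta x_\nu\le1$. By scaling, assume in this step that $[b_\nu]_\nu=1$; the case $b_\nu=0$ is trivial.

The vector $z=y_{\nu j}-\theta_j(g_\nu)$ is a sum of independent centered vectors with $\|\xi_i\|_1\le2B\eta$. The function $h=2^\nu\sum_ib_{\nu i}^2h_i$ satisfies $h\le M$ and $\int h\le1$. For $\|w\|_2\le1$, orthogonality gives
$$\operatorname{Var}\langle w,z\rangle\le2^j\eta\int h\Big(\sum_\lambda w_\lambda\psi_{j\lambda}\Big)^2\le M\eta.$$
Likewise $\operatorname{Var}z_\lambda\le M\eta\mu_\lambda$, where $\mu_\lambda=2^jM^{-1}\int h\psi_{j\lambda}^2\le1$ and $\sum_\lambda\mu_\lambda\le B^22^j$.

For even $t\le x_\nu$, take $u=\sqrt{t/(M\eta)}/(2B)$, so that $|u\xi_{i\lambda}|\le1$. Using $e^y\le1+y+y^2$ on $[-1,1]$, we get
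$$E(uz_\lambda)^t/t!\le E\cosh(uz_\lambda)-1\le e^{t\mu_\lambda}-1\le\mu_\lambda e^t.$$
Hence $E\|z\|_t\le2eB^2\sqrt{tM\eta}\,2^{j/t}$. By Lemma 2.4, $\|z\|_t\le\Lambda_{\nu j}(t)$ with probability at least $1-e^{-x_\nu}$.

Let $G_\nu$ be the event that this holds for all $j\in J_\nu$ and all even $t\le x_\nu$. Then
$$P(G_\nu^c)\le(\nu+1)x_\nu e^{-x_\nu}\lesssim2^{-2p\nu}.\tag{8}$$
We redefine $G_\nu=\emptyset$ for $\nu$ below a constant chosen in Step 3. The final bound in (8) is unaffected.

Put $\Delta_{\nu j}=\hat\theta_{\nu j}-\theta_j(g_\nu)$, and let $\Delta^*_{\nu j}(K)$ be its $K$-th largest absolute entry. On $G_\nu$, Hölder's inequality shows that Lemma 2.5 applies. The replacement by zero does not occur, since $|\hat\theta_{\nu j}|_1\le|\theta_j(g_\nu)|_1\le B\|W^\top b_\nu\|_1$. Therefore, on $G_\nu$ and for even $t\le x_\nu$,
$$|\Delta_{\nu j}|_r\le2|\theta_j(g_\nu)|_r,\qquad\Delta^*_{\nu j}(K)\le2\Lambda_{\nu j}(t)K^{-1/t}.\tag{9}$$

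*Step 2: the size of the coefficients.* We have $0\le j_{\nu+1}-j_\nu\le1$, and each unit interval contains boundedly many $j_\nu$. So, for each $a>0$, the matrix $(2^{-a|j-j_\nu|})$ has bounded row and column sums. By Schur's test, it and its transpose are bounded on every $\ell_t$. For a large constant $C$, the array
$$\varepsilon_{\nu k}=\kappa_\delta2^{-\delta\nu}+\frac1{CL}\sum_j2^{-\delta|j-j_\nu|}2^{js}|\theta_j(f_k)|_r$$
therefore belongs to $\mathcal E$. Put
$$Q_\nu=1+\frac{\langle\varepsilon_\nu,|c_\nu|\rangle+\langle\varepsilon_{\nu+1},|c_{\nu+1}|\rangle}{\tau_\nu},\qquad d=j-j_\nu.$$
From (3), (4) and $\rho_{\nu+1}\asymp\rho_\nu$, we obtain $[b_\nu]_\nu\lesssim\tau_\nu$ and
$$|\theta_j(g_\nu)|_r\lesssim\tau_\nu Q_\nu2^{\delta|d|}2^{-js},\qquad\sum_{\nu<\bar\nu}(\rho_\nu\tau_\nu)^\gamma Q_\nu^{\bar q}\lesssim D_q^\gamma.\tag{10}$$

*Step 3: the main term.* We work on $G_\nu$.

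In the dense zone, $\vartheta/r<1/\bar p<\vartheta/r+(1-\vartheta)/2$. For $u$ in a fixed small neighbourhood of $\vartheta$, the equation $1/\bar p=u/r+(1-u)/t$ thus defines $t\in(2,t_1)$, where $t_1$ is a fixed even integer. We may assume $x_\nu\ge t_1$, by the convention after (8).

Since $x_\nu\lesssim1+j+|d|$, we have $\sqrt{x_\nu}\,2^{-j/t_1}\lesssim\sqrt{1+|d|}$. Using (9) with the exponents $2$ and $t_1$,
$$\Delta^*_{\nu j}(K)\lesssim\tau_\nu2^{(j-\nu)/2}\sqrt{1+|d|}\,\min\{(2^j/K)^{1/2},(2^j/K)^{1/t_1}\}.$$
Summing $t$-th powers and using $2^{(j-\nu)/2}=\rho_\nu2^{d/2}$ gives
$$|\Delta_{\nu j}|_t\lesssim\tau_\nu\rho_\nu2^{d/2}\sqrt{1+|d|}.$$
Also $2^{-js}=\rho_\nu2^{-sd}$. Interpolating between $r$ and $t$, with (9) and (10),
$$E_{\nu j}:=|\Delta_{\nu j}|_{\bar p}\lesssim\rho_\nu\tau_\nu Q_\nu^u\sqrt{1+|d|}\;2^{\delta|d|}\,2^{(s+1/2)(\vartheta-u)d}.$$

In the sparse zone, $r/p<\vartheta$. Fix $t<p$ with $r/t<\vartheta$. By (9) and (10),
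$$|\Delta_{\nu j}|_\infty\le2^{j/r}|\Delta_{\nu j}|_r\lesssim\tau_\nu Q_\nu2^{\delta|d|}2^{-j\sigma}.$$
Taking $K=1$ and the largest admissible exponent in (9) also gives
$$|\Delta_{\nu j}|_\infty\lesssim\tau_\nu\sqrt{(\nu+1)2^{j-\nu}}=\tau_\nu2^{-j\sigma}2^{(\sigma+1/2)d}.$$
Insert these bounds in $|\Delta|_t\le|\Delta|_r^{r/t}|\Delta|_\infty^{1-r/t}$. For any $u\in[r/t,1]$,
$$E_{\nu j}:=2^{j(1/t-1/p)}|\Delta_{\nu j}|_t\lesssim\rho_\nu\tau_\nu Q_\nu^u\,2^{\delta|d|}\,2^{(\sigma+1/2)(\vartheta-u)d}.$$

In both zones, take $u=\vartheta+4\delta$ if $d\ge0$ and $u=\vartheta-4\delta$ otherwise. Since $q>\gamma\vartheta$ and $\vartheta<1$, for small $\delta$ these values are admissible and at most $\bar q/\gamma$. Thus
$$E_{\nu j}\lesssim\rho_\nu\tau_\nu Q_\nu^{\bar q/\gamma}2^{-\delta|j-j_\nu|/2}.$$
Parts 2 and 3 of Lemma 2.3, Schur's test and (10) now give, for every sample,
$$\Big\|\sum_\nu\mathbf 1_{G_\nu}\sum_{j\in J_\nu}\sum_\lambda\Delta_{\nu j\lambda}\psi_{j\lambda}\Big\|_{\bar p}\lesssim\Big\|\Big(\sum_{\nu:\,j\in J_\nu}\mathbf 1_{G_\nu}E_{\nu j}\Big)_j\Big\|_\gamma\lesssim D_q.\tag{11}$$

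*Step 4: the bias and the exceptional events.* The first term of (6) has $L_{\bar p}$ norm $\lesssim\|c_0\|_1\lesssim\tau_0\le D_q$.

Next consider the levels $j\notin J_\nu$. In the sparse zone, $|\theta_j(f_k)|_p\lesssim2^{-j(\sigma+1/p)}$. In the dense zone, the interpolation above and $|\theta_j(f_k)|_t\lesssim1$ give $|\theta_j(f_k)|_{\bar p}\lesssim2^{-jsu}$ for a fixed $u>\vartheta$. In either case, summing over $2^j>2^\nu/x_\nu$ yields
$$\sum_{j\notin J_\nu}|\theta_j(g_\nu)|_{\bar p}\lesssim\|W^\top b_\nu\|_1\,\rho_\nu2^{-\kappa\nu},$$
with $\kappa\in(0,1/2]$ independent of $\delta$.

Finally, the replacement rule ensures $|\Delta_{\nu j}|_{\bar p}\le2^j|\Delta_{\nu j}|_1\lesssim2^j\|W^\top b_\nu\|_1$ for every sample. By (8), the event $G_\nu^c$ contributes at most a multiple of $2^{-\nu}\|W^\top b_\nu\|_1$ to the risk. Here $2^{-\nu}\le\rho_\nu2^{-\nu/2}$.

By (3), $\|W^\top b_\nu\|_1\lesssim2^{\delta\nu}\tau_\nu$. For $\delta<\kappa$, the last two kinds of terms therefore total at most a multiple of
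$$\sum_\nu\rho_\nu\tau_\nu2^{(\delta-\kappa)\nu}\lesssim D_q.$$
Together with (6), (7) and (11), this proves part 1. ∎

*Proof of the lower bound.* Fix a $C^\infty$ density $f_0$ supported in $[0,1]$, with $f_0\ge1$ on $I=[1/4,3/4]$. Put $L_0=\|f_0\|_{s,r,1}+1$.

Let $(v_\nu)$ attain (2), and put $j(\nu)=\lceil j_\nu\rceil+j_*$ for a large integer constant $j_*$. This map is boundedly many to one. It is therefore injective on some set $\mathcal N$ with $\sum_{\mathcal N}|\rho_\nu v_{\nu l}|^\gamma\gtrsim D_q^\gamma$.

For $\nu\in\mathcal N$ and $j=j(\nu)$, define independent random functions $\phi_\nu$ as follows.

* In the dense zone, $\phi_\nu=2^{-js}\sum_\lambda\zeta_{\nu\lambda}\psi_{j\lambda}$, with independent uniform signs. The sum runs over the $\asymp2^j$ wavelets supported in $I$.
* In the sparse zone, choose disjoint intervals $I_\nu\subset I$ of length $\asymp(\nu+1)^{-2}$. For large $j_*$, each contains $K_\nu\ge4$ disjointly supported wavelets of level $j$, with $\log K_\nu\gtrsim\nu+1$. Put $\phi_\nu=2^{-j\sigma}\psi_{j\zeta_\nu}$, with $\zeta_\nu$ uniform among their positions.

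Set
$$f_k^\zeta=f_0+\kappa\sum_{\nu\in\mathcal N}v_{\nu k}\phi_\nu,$$
where $\kappa$ is now a small constant. The perturbation has integral zero and Besov norm at most $\kappa$. It is bounded by $\kappa B\sum_j2^{-j\sigma}\le1/2$. Hence all $f_k^\zeta$ belong to the class, and all $h_i\ge1/2$ on $I$.

Change one coordinate of $\zeta$, turning $\phi_\nu$ into $\phi'_\nu$. Bounding Kullback divergence by $\chi^2$ for each observation, the divergence between the two sample laws is at most
$$2\kappa^2\|Wv_\nu\|_2^2\,\|\phi_\nu-\phi_\nu'\|_2^2.$$
This is at most $8\kappa^2$ in the dense zone and $4\kappa^2(\nu+1)$ in the sparse zone. Condition on the other coordinates and apply Pinsker's or Fano's inequality [20]. For small $\kappa$, every randomized estimator misses each coordinate of $\zeta$ with probability at least $1/4$.

Draw $\zeta'$ from the posterior, independently of $\zeta$ given the data, and put $U=f_l^\zeta-f_l^{\zeta'}$. For any estimator $T$, the pairs $(T,\zeta)$ and $(T,\zeta')$ have the same law. Hence $(E\|U\|_p^p)^{1/p}\le2\mathcal R$. Also, $\zeta'$ is itself a randomized estimator of $\zeta$.

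In the sparse zone, disjointness of the supports gives
$$E\|U\|_p^p\gtrsim\sum_{\mathcal N}|v_{\nu l}|^p2^{-j(\nu)(\sigma p+1)}\gtrsim D_q^p.$$

In the dense zone, orthogonality gives $E\|U\|_2^2\gtrsim D_q^2$. Both $\zeta$ and $\zeta'$ are uniform, so Khintchine's inequality gives $E\|U\|_4^4\lesssim D_q^4$. By Hölder's inequality,
$$E\|U\|_2^2\le(E\|U\|_1)^{2/3}(E\|U\|_4^4)^{1/3}.$$
Since $U$ is supported in $I$, we conclude that $E\|U\|_p\ge E\|U\|_1\gtrsim D_q$. ∎

In the two examples we take the dense zone, $A<\infty$, $L\ge L_0$ and $q>2\vartheta$, and write $\alpha=s/(2s+1)$.

**Example 3.5 (One pure observation per nuisance component).** Let $n=2K$, $m=l=K+1$ and $0<a<1/2$. For $k\le K$, let $X_k$ have density $f_k$. Let the other observations have density $\frac12f_l+\sum_{k\le K}w_kf_k$, where $w_k\propto k^{a-1}$ and $\sum w_k=1/2$.

If $\|v\|_\infty\le1$ and $\|Wv\|_2^2\le N$, with $1\le N\le K$, then
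$$\frac{|v_l|}2\le\sqrt{N/K}+\sum_{k\le N}w_k+\Big(N\sum_{k>N}w_k^2\Big)^{1/2}\lesssim(N/K)^a.$$
This order is attained by $v_k=-1$ on $N/2<k\le N$, $v_l=2\sum_{N/2<k\le N}w_k$, and zero elsewhere. For $N=2^\nu\le K$, these vectors are jointly feasible in (2). Hence
$$\mathcal R\asymp\begin{cases}n^{-\min(a,\alpha)},&a\ne\alpha,\\ n^{-\alpha}\sqrt{\log n},&a=\alpha.\end{cases}$$
Here $1/n_l=4/K+4\sum w_k^2\asymp n^{-2a}$. For $p\le r$, the bound (1) has order $n^{1/2-a-\alpha}$, which diverges when $a<1/2-\alpha$.

**Example 3.6 (The index $q$ matters).** For large $K$, index the components by $l$, $l'$ and $e\in\{\pm1\}^K$. Let $\bar v$ be the mean of all coordinates of $v$, and put $y_i(v)=2^{-K}\sum_ee_iv_e$. The linear forms
$$2^{i/2}y_i(v)\quad(1\le i\le K),\qquad2^{K/2}\Big(v_l-\bar v-\sum_i2^{\alpha(i-K)}y_i(v)\Big)$$
vanish on constants. For each such form $F$, put in $W$ exactly $T$ copies of each of the rows $v\mapsto\bar v\pm F(v)/\sqrt{2T}$. For large $T\ge2^K$ these are probability vectors, and
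$$\|Wv\|_2^2=\sum_FF(v)^2+2T(K+1)\bar v^2.$$

For an array feasible in (2), the numbers $\varepsilon_\nu=2^{-K}\sum_e|v_{\nu e}|$ satisfy $\|\varepsilon\|_q\le1$ and $|y_i(v_\nu)|\le\min\{\varepsilon_\nu,2^{(\nu-i)/2}\}$. Consequently,
$$\rho_\nu|v_{\nu l}|\lesssim2^{-\alpha K}\big(\varepsilon_\nu^\vartheta+2^{(\nu-K)\vartheta/2}\big)\quad(\nu\le K),$$
while $\rho_\nu|v_{\nu l}|\le2^{-\alpha\nu}$ for $\nu>K$. Hölder's inequality gives $D_q\lesssim2^{-\alpha K}K^{1/2-\vartheta/q}$.

For the converse, put $\varepsilon=K^{-1/q}$. For each $i$, take $v_e=\varepsilon e_i$ and $v_l=-v_{l'}=\varepsilon2^{\alpha(i-K)}$. Place this vector at $\nu=i-\lfloor2\log_2(1/\varepsilon)\rfloor$ whenever that index is nonnegative. The array is feasible, and $\asymp K$ of its terms in (2) have order $2^{-\alpha K}\varepsilon^\vartheta$. Therefore
$$\mathcal R\asymp2^{-\alpha K}K^{\frac12-\frac1{q(2s+1)}}.$$
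By Remark 3.4, this dependence on $q$ cannot occur with a bounded number of components.
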